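# Nonlinear Independent Component Analysis of Stationary Signals: Existence and Non-Existence Results

Claude

*Autonomous unpublished manuscript*

## Abstract

The existence theorem of nonlinear independent component analysis is extended from random vectors to stationary signals whose present value has a density given the past. The components must be independent as whole processes, and the separating function and its inverse must be measurable, causal and time-invariant. It is shown that every such Markov signal of order $p$ has a solution whose separating function uses only $p$ past values. The case $p=0$ is the theorem of Hyvärinen and Pajunen. Next, without the Markov property, we give a necessary and sufficient condition for the signal to split causally into its remote past and a sequence of independent uniform variables. Finally, we construct a signal with conditional densities and trivial remote past that cannot be split, causally and with a causal inverse, into even two non-constant independent processes.

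**Keywords:** independent component analysis, blind source separation, innovations, Wold decomposition.

## 1 Introduction

Nonlinear independent component analysis (ICA) seeks an invertible transformation of the data whose components are independent. Hyvärinen and Pajunen (1999, Theorem 1) showed that one exists for every random vector with a density. Their construction applies conditional distribution functions one after another, as in (Darmois, 1951; Rosenblatt, 1952).

In source separation, however, the data form a stationary signal $x=(x_t)_{t\in\mathbb Z}$ in $\mathbb R^n$. Transforming each $x_t$ separately guarantees independence only at equal times. We therefore consider the model

$$y_t=g(x_t,x_{t-1},\ldots),\qquad x_t=f(y_t,y_{t-1},\ldots),\tag{1}$$

with measurable $g$ and $f$ that do not depend on $t$. If the first equation holds, $y$ is a *causal transform* of $x$. If both hold almost surely, it is *causally invertible*. A *solution* is a causally invertible transform in $\mathbb R^n$ whose $n$ component processes are non-constant and mutually independent. It is *white* if all the variables $y_{i,t}$ are independent and uniform on $[0,1]$.

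The search for white solutions goes back to Wiener (1958). Conditioning the classical construction on the past produces independent variables. But the recursion now has no first step, and it may lose information (Rosenblatt, 1959). Several partial answers are known.

- Large classes of Markov chains are causal functions of independent noise (Rosenblatt, 1960; Hanson, 1963), but that noise need not be a function of the signal.
- Vershik's theory of standard filtrations decides the question when $g$ and $f$ may depend on $t$ (Émery and Schachermayer, 2001). Sufficient conditions for stationary signals with densities are given in (Ceillier and Leuridan, 2017).
- Without causality, an independent noise can be split off from any ergodic process of positive entropy (Austin, 2018).
- The closest results are discrete, and concern signals in which every past has the same finite number of equally likely continuations. Hoffman and Rudolph (2002) characterized those that are causally equivalent to independent noise. For finite Markov chains of this kind, the question of doing so without extra memory is the road coloring problem (Adler et al., 1977; Trahtman, 2009).

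The purpose of this paper is to treat signals with densities while keeping causality, time-invariance and invertibility together. We present three results, which to our knowledge are new. In Section 2, we show that for Markov signals the density assumption alone gives a solution, with no extra memory. In Section 3, we give a necessary and sufficient condition for a nonlinear Wold decomposition, and thus for a white solution. In Section 4, we show that with infinite memory there may be no solution of any kind. Section 5 discusses the results.

## 2 Existence for Markov signals

### 2.1 Assumptions

Write $x_{\le t}=(x_t,x_{t-1},\ldots)$ and $\mathcal F_t=\sigma(x_{\le t})$. All $\sigma$-fields are taken modulo null sets, and $\rho(a,b)=\min(1,|a-b|)$. Throughout, we assume:

**(D)** The signal $x$ is stationary, and the conditional law of $x_0$ given $\mathcal F_{-1}$ almost surely has a Lebesgue density.

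Then all finite-dimensional laws have densities. For a Markov signal of order $p$, the density condition just says that $(x_0,\ldots,x_p)$ has a density. We often use the standard fact that any probability kernel between standard Borel spaces can be sampled by a measurable function of its argument and one uniform variable.

An *innovation* is an $\mathcal F_0$-measurable variable $u_0$ that is uniform on $[0,1]$ and independent of $\mathcal F_{-1}$. Its time shifts $u_t$ are then independent. We identify $[0,1]$ with $[0,1]^n$ by interleaving digits, so $u_t$ can also be read as $n$ independent uniform variables $u_{1,t},\ldots,u_{n,t}$.

The innovations form a closed subset $\mathcal U$ of $L^1$. Those that are functions of $x_{-p},\ldots,x_0$ form a closed subset $\mathcal U_p$. The construction of Hyvärinen and Pajunen, applied to the conditional density, gives an element $v_0\in\mathcal U$, which we call the *classical innovation*. It lies in $\mathcal U_p$ if $x$ is Markov of order $p$.

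The *remote past* is $\mathcal T=\bigcap_t\mathcal F_t$. Let $d_0$ be a real variable generating $\mathcal T$. Each shift $d_t$ also generates $\mathcal T$, and every innovation process is independent of $\mathcal T$. We call $u$ *complete* if

$$\mathcal F_0=\mathcal T\vee\sigma(u_{\le0}).\tag{2}$$

This is a nonlinear Wold decomposition, and it yields a solution. Indeed, take $y_{i,t}=u_{i,t}$ for $i\ge2$, and let $y_{1,t}$ be a one-to-one Borel function of $(d_t,u_{1,t})$. By the zero–one law, a white solution exists exactly when $\mathcal T$ is trivial and some innovation is complete.

The classical innovation need not be complete, even in simple cases. Let $\ell_t$ be independent fair bits, let $h_t=\ell_t+\ell_{t-1}$ modulo 2, and let $a_t$ be independent uniform variables. Then

$$x_t=2h_t+\ell_{t-1}+a_t$$

is a Markov signal satisfying (D), with trivial remote past. Here $v_t=(h_t+a_t)/2$. Flipping all the bits $\ell_t$ preserves the law and changes $x$, but it does not change $v$.

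### 2.2 Removing auxiliary noise

It is easier to construct innovations if extra randomness is allowed. Let $r_t$ be independent uniform variables, independent of $x$. A *randomized innovation* is a variable $\tilde u_0=G(x_{\le0},r_{\le0})$ that is uniform and independent of $(x_{<0},r_{<0})$. It has *memory $p$* if it depends only on $x_{-p},\ldots,x_0$ and $r_0$.

The next lemma replaces $r$ by the fine structure of the signal itself. This device is familiar from non-stationary problems; see, e.g., (Beiglböck and Lacker, 2018).

**Lemma 1** *Let $\tilde u$ be a randomized innovation and $\varepsilon>0$. Take finitely many bounded functions $H(x,a_0,\ldots,a_m)$, measurable in $x$ and uniformly Lipschitz in the $a_i$. Then there is $u\in\mathcal U$ such that, for each of them,*

$$|EH(x,u_0,\ldots,u_{-m})-EH(x,\tilde u_0,\ldots,\tilde u_{-m})|<\varepsilon .$$

*If $x$ is Markov of order $p$ and $\tilde u$ has memory $p$, one can take $u\in\mathcal U_p$.*

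*Proof.* Let $r^k_t$ be the fractional part of $kx_{1,t}$. If $J$ is bounded, measurable in $x$, and continuous in finitely many variables $r_t\in[0,1]$, then

$$EJ(x,r^k)\to EJ(x,r)\qquad(k\to\infty).\tag{3}$$

For a function of $x$ times a trigonometric monomial in $r$, this is the Riemann–Lebesgue lemma. By Weyl's criterion, the monomial can be replaced by any continuous function. Sums of such products approximate $J$ in the norm $E\sup_r|\cdot|$, which proves (3).

Fix $\delta>0$. Choose a Lipschitz function $G_1$ of finitely many of the arguments of $G$, with values in $[0,1]$ and $E|G-G_1|<\delta$. Put

$$\xi=\delta\lfloor G_1(x,r^k)/\delta\rfloor+\delta v_0 .$$

Then $|\xi-G_1(x,r^k)|\le\delta$. The conditional law of $\xi$ given $\mathcal F_{-1}$ has no atoms, because each value of $\xi$ allows only finitely many values of $v_0$.

Let $u_0$ be the conditional distribution function of $\xi$, evaluated at $\xi$. Then $u\in\mathcal U$, and $u\in\mathcal U_p$ in the Markov case. Denote by $W$ the Wasserstein distance of order one and by $\lambda$ the uniform law. Since the monotone coupling is optimal on the line,

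$$E|u_0-\xi|=E\,W(\mathrm{law}(\xi\mid\mathcal F_{-1}),\lambda).\tag{4}$$

Let $\Lambda(x_{<0},r_{<0})$ be the law of $G_1$ obtained by integrating over the conditional law of $x_0$ and over a uniform $r_0$. It is continuous in $r_{<0}$. Since $G$ is conditionally uniform, $EW(\Lambda(x_{<0},r_{<0}),\lambda)<\delta$.

By (D) and the Riemann–Lebesgue lemma, the conditional law of $(x_0,r_0^k)$ given $\mathcal F_{-1}$ almost surely converges weakly to that of $(x_0,r_0)$. As $G_1$ is bounded and Lipschitz, it follows that

$$E\,W\big(\mathrm{law}(G_1(x,r^k)\mid\mathcal F_{-1}),\ \Lambda(x_{<0},r^k_{<0})\big)\to0 .$$

Applying (3) to $W(\Lambda,\lambda)$, we see that (4) is at most $2\delta$ for large $k$. Hence $E|u_0-G_1(x,r^k)|\le3\delta$, and by stationarity the same holds at every time.

In $EH$, now replace $u$ by $G_1(x,r^k)$, then by $G_1(x,r)$, and then by $\tilde u$. The first and last replacements cost $O(\delta)$. The cost of the second tends to zero by (3). $\square$

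For an innovation, randomized or not, define the *reconstruction error*

$$e(u)=\inf_{m,\psi}E\rho\big(x_0,\psi(d_0,u_0,\ldots,u_{-m})\big),$$

where $\psi$ runs over the Lipschitz functions. Such functions approximate in probability every measurable function of $(d_0,u_{\le0})$, so the infimum may equally be taken over the latter. In particular, $u\in\mathcal U$ is complete if and only if $e(u)=0$.

We pass from small error to zero error by Baire's theorem, as Burton and Rothstein (1977) did in Ornstein's isomorphism theory.

**Lemma 2** *Suppose that for every $u\in\mathcal U$ and $\varepsilon>0$ there is a randomized innovation $\tilde u$ with $E|\tilde u_0-u_0|<\varepsilon$ and $e(\tilde u)<\varepsilon$. Then the complete innovations form a dense $G_\delta$ subset of $\mathcal U$. For Markov signals of order $p$, the same holds with $\mathcal U_p$ in place of $\mathcal U$, provided that $\tilde u$ has memory $p$.*

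*Proof.* The function $e$ is an infimum of $L^1$-continuous functions, so the sets $\{e<1/j\}$ are open. Given $u$ and $\tilde u$, choose $\psi$ with error less than $\varepsilon$ for $\tilde u$. Apply Lemma 1 to the two functions

$$|u_0(x)-a_0|,\qquad \rho(x_0,\psi(d_0,a_0,\ldots,a_m)).$$

This gives an innovation within $2\varepsilon$ of $u$ whose error is less than $2\varepsilon$. Thus the sets $\{e<1/j\}$ are dense, and Baire's theorem applies. $\square$

### 2.3 Construction of a solution

We write the signal as a recursion driven by $\tilde u$, and arrange that two runs of the recursion with the same input can meet. Stationarity then forces the runs to be equal. This is a form of Doeblin's coupling method.

**Theorem 1** *Let $x$ be a stationary Markov signal of order $p\ge0$ in $\mathbb R^n$ such that $(x_0,\ldots,x_p)$ has a density. Then the complete innovations form a dense $G_\delta$ subset of $\mathcal U_p$. In particular, there is a solution of the form*

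$$y_t=g(x_t,\ldots,x_{t-p}).$$

*If $x$ is mixing, this solution can be taken to be white.*

*Proof.* Let $S_t=(x_{t-p+1},\ldots,x_t)$, with law $\pi$ and transition kernel $P$. Let $q(z|s)$ be a jointly measurable density of $x_t$ given $S_{t-1}=s$, defined for all $s$. If $p=0$, the state and $\mathcal T$ are trivial, and Step 2 below already gives $e(\tilde u)=0$. In the other steps we assume $p\ge1$.

*Step 1: the remote past.* The law $P^p(s,\cdot)$ has a Lebesgue density $q_p(s,\cdot)$, which is a product of $p$ factors $q$. Since $\pi P^p=\pi$, we have $P^p(s,\cdot)\ll\pi$ for almost every $s$.

We use the classical decomposition of such chains (Doob, 1948; Meyn and Tweedie, 1993, Chapters 5 and 13). There are at most countably many disjoint sets $D_i$ of positive measure and total measure one, and a permutation $\sigma$ of their indices with finite cycles, with two properties. First, $S_t\in D_i$ implies $S_{t+1}\in D_{\sigma(i)}$ almost surely. Second,

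$$\|P^m(s,\cdot)-\pi(\cdot\mid D_{\sigma^m(i)})\|_{TV}\to0\quad\text{for every }s\in D_i .\tag{5}$$

(The law of $(S_0,S_p)$ is absolutely continuous with respect to $\pi\otimes\pi$, so the invariant $\sigma$-field is atomic. On each atom the chain is irreducible after a null set is removed, and the $D_i$ are its cyclic classes.)

The index of the class of $S_0$ is $\mathcal T$-measurable. By (5) and the Markov property, it generates $\mathcal T$. We take it as $d_0$. If $x$ is mixing, there is only one class.

*Step 2: a randomized innovation.* Fix a countable family of Borel sets $E_j$ that separates states, and a positive probability density $\gamma$ on $\mathbb R^n$. Consider two ways of sampling from $q(\cdot|s)$ for all $s$ at once.

- *Separate move.* Draw $j\ge1$ with probability $2^{-j}$, and two independent uniform variables. States in $E_j$ use the first variable to sample from $q(\cdot|s)$, and the other states use the second.
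- *Common move.* Draw $z$ from $\gamma$ and a uniform $a$. Output $z$ if $a\gamma(z)\le q(z|s)$. Otherwise use a further uniform variable to sample from the normalization of $(q(\cdot|s)-\gamma)_+$.

Let $u\in\mathcal U_p$, $0<\varepsilon<1$ and an integer $K$ be given. Write a number $\tilde u\in[0,1)$ as $(c+w)/K$, with $c\in\{0,\ldots,K-1\}$ and $w\in[0,1)$. Define $F(s,\tilde u)$ as follows.

- If $w<\varepsilon$, use $w/\varepsilon$ to choose one of the two moves with equal probabilities and to carry it out.
- Otherwise, use $(w-\varepsilon)/(1-\varepsilon)$ to sample from the law of $x_0$ given $S_{-1}=s$ and $\lfloor Ku_0\rfloor=c$.

Since $u_0$ is independent of $S_{-1}$, a uniform $\tilde u$ gives $F(s,\tilde u)$ the density $q(\cdot|s)$ for almost every $s$.

Let $G(s,z,\cdot)$ sample the conditional law of $\tilde u$ given $F(s,\tilde u)=z$, and put $\tilde u_t=G(S_{t-1},x_t,r_t)$. By the Markov property, this is a randomized innovation of memory $p$. It satisfies

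$$x_t=F(S_{t-1},\tilde u_t),\qquad E|\tilde u_0-u_0|\le\varepsilon+1/K .\tag{6}$$

*Step 3: two runs can meet.* Run the recursion (6) from two states $s,s'\in D_i$, using the same independent uniform inputs. We claim that the states become equal with positive probability.

Suppose not, so that they almost surely stay distinct. From any two distinct states, a separate move makes the next values independent with positive probability. By induction, $P^m(s,\cdot)\otimes P^m(s',\cdot)$ is absolutely continuous with respect to the law of the pair after $m$ steps.

By (5), the laws $P^{m+p}(s,\cdot)$ and $P^{m+p}(s',\cdot)$ are not mutually singular for large $m$. Hence

$$\iint\Big(\int q_p(a,z)\,q_p(b,z)\,dz\Big)P^m(s,da)\,P^m(s',db)>0 .$$

So with positive probability the pair reaches states $(a,b)$ for which the inner integral is positive.

In one step, the two runs output the same value $z$ with density at least $\frac\varepsilon2\min(\gamma(z),q(z|a),q(z|b))$. The product of $p$ successive bounds of this form is positive wherever $q_p(a,\cdot)q_p(b,\cdot)$ is. Thus the next $p$ outputs agree with positive probability, and then the states are equal. This contradiction proves the claim.

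*Step 4: the error vanishes.* Let $x$ and $x'$ be conditionally independent copies of the signal, given $d_0$ and the whole process $\tilde u$. The triple $(x,x',\tilde u)$ is stationary. Both copies satisfy the recursion (6), and $S_0,S_0'$ lie in the same class.

The inputs $\tilde u_{>0}$ are independent of $(S_0,d_0,\tilde u_{\le0})$. Therefore the conditional law of $S_0$ given $(d_0,\tilde u)$ depends only on $(d_0,\tilde u_{\le0})$. It follows that $\tilde u_{>0}$ is independent of the pair $(S_0,S_0')$.

Equal states stay equal, so stationarity gives

$$\Pr(S_0\ne S_0',\ S_m=S_m')=\Pr(S_m=S_m')-\Pr(S_0=S_0')=0$$

for all $m$. By Step 3, $S_0=S_0'$ almost surely. Thus $S_0$ is a function of $(d_0,\tilde u_{\le0})$, and $e(\tilde u)=0$.

Lemma 2 now gives the first assertion. Since $d_t$ is a function of $S_t$, the solution obtained from (2) has the stated form. $\square$

No ergodicity, positivity or continuity was assumed. For $p=0$ we recover the existence theorem for random vectors.

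The memory of a white solution cannot in general be smaller. Suppose that the conditional densities are positive everywhere, and that a white solution uses $p'$ past values. Given the past, $g$ is one-to-one in $x_0$ outside a Lebesgue null set and maps the conditional law to the uniform law. That conditional law is then determined by $p'$ past values, so $x$ is Markov of order $p'$.

## 3 Existence for general signals

### 3.1 A measure of forgetting

For two processes on the same probability space, put

$$\Delta_N(z,z')=\frac1N\sum_{t=1}^NE\rho(z_t,z_t').$$

Call a coupling $(x,x')$ of two copies of the signal *admissible* if the following hold:

1. The pasts $x_{\le0}$ and $x'_{\le0}$ have the same value of $d_0$ and are conditionally independent given it. If $\mathcal T$ is trivial, this says that they are independent.
2. For $t\ge1$, the law of $x_t$ given $(x_{<t},x'_{<t})$ is its law given $x_{<t}$, and likewise for $x'_t$.

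Let $\delta_N$ be the infimum of $\Delta_N(x,x')$ over admissible couplings. It measures how well two copies with unrelated pasts can be kept together without looking ahead. The condition $\delta_N\to0$ is the counterpart of the "tree very weak Bernoulli" condition of Hoffman and Rudolph (2002).

Closeness in this sense passes to causal transforms.

**Lemma 3** *Let $h$ be a causal transform of a stationary process $z$, both with values in Euclidean spaces. For every $\varepsilon>0$ there is $C$ such that, for all $N$ and all couplings of two copies of $z$,*

$$\Delta_N(h,h')\le\varepsilon+C\Delta_N(z,z')+C/N.$$

*Proof.* Choose a bounded Lipschitz function $\psi$ with $E\rho(h_0,\psi(z_0,\ldots,z_{-L}))<\varepsilon/2$. This bound holds for both copies at all times. Hence

$$E\rho(h_t,h_t')\le\varepsilon+C'\sum_{j=0}^LE\rho(z_{t-j},z'_{t-j}).$$

Now average over $t$. $\square$

### 3.2 A necessary and sufficient condition

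**Theorem 2** *For a signal satisfying (D), the following are equivalent.*

*(a) There is a complete innovation.*

*(b) There is a stationary pair $(x,w)$, possibly on a larger probability space, with $w_t$ uniform and independent of $(x_{<t},w_{<t})$, such that $x_t=F(x_{<t},w_t)$ for a measurable $F$, and $x_0$ is a function of $(d_0,w_{\le0})$.*

*(c) $\liminf_{N\to\infty}\delta_N=0$.*

*(d) The complete innovations form a dense $G_\delta$ subset of $\mathcal U$.*

*In particular, a white solution exists if and only if $\mathcal T$ is trivial and (c) holds.*

*Proof.* Since $\mathcal U$ is not empty, (d) implies (a). Taking $w=u$ shows that (a) implies (b).

Assume (b), and write $x_t=f(d_t,w_{\le t})$. The process $w$ is independent of $\mathcal T$. Replace $w_{\le0}$ by an independent copy, keep $w_{>0}$ and $d$, and call the resulting signal $x'$. Property 1 holds by construction, and property 2 follows from $x_t=F(x_{<t},w_t)$. Approximating $f$ by a function of $d_t$ and finitely many inputs gives $E\rho(x_t,x_t')\to0$. Thus (c) holds.

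Assume (c), and let $u\in\mathcal U$ and $\varepsilon>0$. We verify the hypothesis of Lemma 2. The idea is to encode a reference signal that stays close to $x$ and is restarted from time to time from a known past.

*Choice of the reference.* By Lemma 3, there are $N$ and an admissible coupling with

$$\Delta_N(x,x')+\Delta_N(u,u')<\varepsilon,\tag{7}$$

where $u'$ is the same transform applied to $x'$. Let $Q_j$ be the conditional law of $x'_j$ given $(x_{\le j},x'_{<j})$.

Up to time $N$, the coupling can be generated from $x$ as follows. Set $x'_{\le0}=R(d_0,a)$, where $a$ is an independent uniform variable and $R$ samples the law of the past given $d_0$. Then draw $x_1',\ldots,x_N'$ in turn from $Q_1,\ldots,Q_N$. Properties 1 and 2 show, by induction on $j$, that this gives the correct joint law.

For almost every value of $a$, the following holds almost surely for $1\le j\le N$: given both histories, $x'_j$ has the transition law of the signal at the past $x'_{<j}$, this law has a density, and $u_j'$ is uniform under it. Fix such a value of $a$ for which (7) also holds.

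*Restarting.* Split $r_t$ into a bit $b_t$ with $\Pr(b_t=1)=\eta$ and an independent uniform variable. Let $\tau<t$ be the last time before $t$ with $b_\tau=1$, and define the age

$$j(t)=1+\big((t-\tau-1)\bmod N\big).$$

For small $\eta>0$,

$$\Pr(j(t)=j)=\frac{\eta(1-\eta)^{j-1}}{1-(1-\eta)^N}\le\frac2N .\tag{8}$$

Whenever $j(t)=1$, restart the procedure above with time origin $t-1$ and reference past $R(d_{t-1},a)$. At each time $t$, draw the next reference value $\hat x_t$ from $Q_{j(t)}$, using the uniform part of $r_t$. Let $\hat u_t$ be the value of $u$ on the current reference history.

The bits are independent of $x$ and of the other random inputs. Given the bits, each run is therefore an initial part of the coupling with our fixed $a$. By (7) and (8),

$$E\rho(x_t,\hat x_t)+E|u_t-\hat u_t|<2\varepsilon .\tag{9}$$

*Encoding.* Let $c_t=\lfloor K\hat u_t\rfloor$ for a large integer $K$. The transition law at the preceding reference history, conditioned on $c_t$, has a density. Apply the classical construction for this density to $\hat x_t$, and call the result $w_t\in[0,1]$. Given $(x_{<t},r_{<t})$, the variables $c_t,w_t,b_t$ are independent, and $c_t$ and $w_t$ are uniform. Put

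$$\tilde u_t=\frac{c_t+\iota_t}K,\qquad \iota_t=\begin{cases}\eta w_t,&b_t=1,\\ \eta+(1-\eta)w_t,&b_t=0.\end{cases}$$

This is a randomized innovation, and $E|\tilde u_0-u_0|<2\varepsilon+1/K$ by (9).

From $\tilde u_{\le0}$ we can read all $b_t,c_t,w_t$ for $t\le0$, and hence the time of the last restart. The reference past at that time is a function of $d_0$. Inverting the classical construction step by step then recovers $\hat x_0$. Thus $e(\tilde u)<2\varepsilon$ by (9), and Lemma 2 gives (d). $\square$

In (b), the function $F$ need not be one-to-one in $w_t$. So whenever a signal satisfying (D) is the causal stationary solution of a recursion driven by independent noise, it is also generated by a noise that can be computed causally from the signal.

Condition (c) can also be checked directly. Suppose that, within a set of pasts of probability one, two pasts that agree in their last $k\ge0$ values have transition laws at total variation distance at most $\gamma_k<1$, where $\sum\gamma_k<\infty$. Start from independent pasts and couple the next values maximally at each step. At the start, and after each disagreement, the copies agree forever with probability at least $\prod(1-\gamma_k)>0$. Hence they eventually agree. This makes $\mathcal T$ trivial and gives (c), so a white solution exists.

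### 3.3 Non-uniqueness of solutions

Under the conditions of either theorem, solutions are abundant. Every innovation, including the classical one, can be made complete by an arbitrarily small change in $L^1$; under Theorem 1 this is done within $\mathcal U_p$.

At the other extreme, apply Lemma 1 to $\tilde u=r$ and then approximate by a complete innovation. The joint law of $(x,u)$ can thus be made arbitrarily close, in the weak topology, to the law under which $x$ and $u$ are independent. Nevertheless, $u$ and the remote past determine $x$.

## 4 Non-existence

We now show that (D) alone is not enough, even if the components may have any temporal structure.

**Theorem 3** *For every $n$ there is a signal $x$ in $\mathbb R^n$ that satisfies (D), has trivial remote past, and has the following properties.*

*(a) If $(y,z)$ is a causally invertible transform of $x$ and the processes $y$ and $z$ are independent, then one of them is constant. In particular, for $n\ge2$ there is no solution.*

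*(b) No process $f(\epsilon_t,\epsilon_{t-1},\ldots)$ with i.i.d. $\epsilon_t$ has the law of $x$.*

*(c) There is an i.i.d. causal transform of $x$ from which $x$ can be recovered if future values are also used.*

A signal with trivial remote past and property (b) was given by Rosenblatt (2009). That example is not a two-sided function of independent noise either. Property (c) shows that in our example the only obstacle is causality. The proof occupies the rest of this section.

### 4.1 Construction of the signal

We use a random convolutional code, in the manner of tree codes (Schulman, 1996). For binary sequences indexed by $t\ge0$, write $(\omega*D)_t=\sum_{i=0}^t\omega_{t-i}D_i$ modulo 2.

There is a sequence $\omega$ that contains every finite word infinitely often and satisfies, for all large $N$ and all $D$ with $D_0=1$,

$$\#\{t<N: D_t=1\text{ or }(\omega*D)_t=1\}\ge N/20 .\tag{10}$$

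To see this, choose the $\omega_t$ as independent fair bits. For fixed $D$ with $D_0=1$, the first $N$ bits of $\omega*D$ are uniform. At most $2^{0.3N}$ words of length $N$ have weight below $N/20$. So (10) fails at length $N$ with probability at most $2^{-0.4N}$, and the Borel–Cantelli lemma applies. Fix such an $\omega$.

Let $\Gamma=\{0,1\}^{\mathbb N}$, with addition modulo 2. Let $w_t$ be independent and uniform on $[0,1)$. Define $V_t\in\Gamma$ as the binary expansion of $2w_t$ if $w_t<1/2$, and as zero otherwise. In the second case we call the time $t$ *idle*. Consider the chain

$$\theta_t(j)=\theta_{t-1}(j+1)+\omega_jV_t,\qquad j=0,1,\ldots,$$

with $\theta_t(j)\in\Gamma$. It preserves Haar measure. Take its stationary version, in which $w_t$ is independent of $\mathcal G_{t-1}=\sigma(\theta_s,w_s:s<t)$. Iteration gives

$$\theta_t(j)=\theta_{t-m}(j+m)+\sum_{i=0}^{m-1}\omega_{j+i}V_{t-i}.\tag{11}$$

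Let $L_t=\lfloor1/w_t\rfloor$. Let $k_t$ be an integer that encodes the first $L_t$ bits of each of $\theta_{t-1}(0),\ldots,\theta_{t-1}(L_t-1)$. Reading $w_t$ as a point of the unit cube, define

$$x_t=w_t+(k_t,0,\ldots,0).$$

*The past of $x$ is $\mathcal G_t$.* Clearly $x_t$ is $\mathcal G_t$-measurable and determines $w_t$ and $k_t$. For fixed $j$, the independent events $\{L_{-m}>j+m+1\}$ have probabilities $1/(j+m+2)$, so infinitely many occur. By (11), every bit of $\theta_0(j)$ is then determined by $x_{\le0}$. Hence $\mathcal F_t=\mathcal G_t$.

*Condition (D) holds.* Given the past, $x_0$ is a uniform point of the cube moved by one of countably many translations.

*The remote past is trivial.* Consider a character $\chi(\theta)=\prod_{j<J}\chi_j(\theta(j))$ with some $\chi_{j_0}$ non-trivial. By (11), $|E(\chi(\theta_0)\mid\mathcal G_{-m})|$ is a product over $i<m$ of factors that are at most one. The $i$th factor equals $1/2$ whenever the word $\omega_i\ldots\omega_{i+J-1}$ has its only 1 at $\omega_{i+j_0}$. This happens infinitely often, so the product tends to zero.

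Characters span $L^2$, so $E(h(\theta_0)\mid\mathcal T)$ is constant for every bounded $h$. By stationarity and the Markov property, the same holds for every bounded function of finitely many $(\theta_t,w_t)$. Thus $\mathcal T$ is trivial.

*Property (c) holds.* Put $Z_t=\theta_t(0)$. For each $s$, the state $\theta_s$ is Haar distributed and independent of $w_{>s}$. By (11), the pairs $(w_t,Z_t)$ with $t>s$ are therefore i.i.d. They form a causal transform of $x$. Again by (11), $\theta_t(j)$ is determined by $Z_{t+j}$ and $w_{t+1},\ldots,w_{t+j}$, so these pairs determine $x$.

### 4.2 Using properties of the code

A *fading perturbation* of a stationary process is a coupling $(z,z')$ of two copies with $z_t=z'_t$ for $t<0$ and $\Delta_N(z,z')\to0$. By Lemma 3, causal transforms map fading perturbations to fading perturbations.

**Lemma 4** *In every fading perturbation of $x$, almost surely $V_t=V_t'$ for all $t$. In particular, $x_0=x_0'$ unless time 0 is idle for $x$.*

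*Proof.* We have $\theta_{-1}=\theta'_{-1}$. Fix a bit position, and let $D_t$ be that bit of $V_t-V'_t$. By (11), the same bit of $Z_t-Z'_t$ is $(\omega*D)_t$. By Lemma 3, the expected number of times $t<N$ at which either bit is 1 is $o(N)$.

If $D\ne0$, apply (10) starting from the first 1 of $D$. It shows that these times have lower density at least $1/20$. Fatou's lemma therefore gives $D=0$ almost surely.

Finally, at a non-idle time $V_0$ is almost surely non-zero and determines $w_0$. Together with $\theta_{-1}$, this determines $x_0$. $\square$

This proves (b). Indeed, if $x_t=f(\epsilon_{\le t})$, resampling $\epsilon_0$ gives a fading perturbation, as one sees by approximating $f$ by a function of finitely many inputs. By Lemma 4 and stationarity, $V_0$ is unchanged when any one input is resampled. The zero–one law then makes $V_0$ constant, which is false.

### 4.3 Using independence

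It remains to prove (a). Let $I$ be the event that time 0 is idle. Define $x'$ by resampling $w_0$ uniformly in $[1/2,1)$ on $I$, keeping the other inputs and all the $\theta_t$. Then $x'$ is a copy of $x$. It differs from $x$ only at time 0, and it does so almost surely on $I$. Let $(y',z')$ be its transform, and define

$$A=\{\Pr(y_0\ne y_0'\mid y_{\le0})>0\},\qquad B=\{\Pr(z_0\ne z_0'\mid z_{\le0})>0\}.$$

We first show that $I=A\cup B$ up to null sets. On $I$, invertibility forces $y_0\neq y_0'$ or $z_0\ne z_0'$. Hence $I\subset A\cup B$.

Conversely, let $z^*$ be a copy of $z$ independent of $(y,y')$. Since $y$ and $z$ are independent, $(y,z^*)$ and $(y',z^*)$ form a fading perturbation of $(y,z)$. The causal inverse turns it into a fading perturbation of $x$. By Lemma 4, time 0 is idle for the signal reconstructed from $(y,z^*)$ whenever $y_0\ne y'_0$. Conditioning on $y_{\le0}$ gives

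$$E\big[\Pr(y_0\neq y_0'\mid y_{\le0})\,\Pr(I^c\mid y_{\le0})\big]=0 .$$

Thus $A\subset I$, and in the same way $B\subset I$.

Now put $\alpha=\Pr(A\mid\mathcal F_{-1})$ and $\beta=\Pr(B\mid\mathcal F_{-1})$. Both are at most $1/2$. Since $\mathcal F_{-1}=\sigma(y_{<0},z_{<0})$, the variable $\alpha$ depends only on $y_{<0}$, and $\beta$ only on $z_{<0}$. Moreover, $A$ and $B$ are conditionally independent given $\mathcal F_{-1}$.

Given $\mathcal F_{-1}$ and $I$, the values $x_0$ and $x_0'$ are independent with the same law. So the conditional probability, given $\mathcal F_{-1}$, that $x$ lies in $B\setminus A$ and $x'$ lies in $A$ is

$$(1-\alpha)\beta\cdot2\alpha .$$

On this event $y_0\ne y_0'$, although $A$ does not occur for $x$. By the definition of $A$, the event is null. Hence $\alpha\beta=0$ almost surely. As $\alpha$ and $\beta$ are independent, one of $A$ and $B$ is null, say $A$.

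Then $I=B$, and $y_0=y_0'$ almost surely. So the law of $y_0$ given $\mathcal F_{-1}$ and $B$ is a point mass. By independence, this is also the law of $y_0$ given $y_{<0}$. Therefore $\sigma(y_{\le0})=\sigma(y_{\le-m})$ for every $m$, and $y_0$ is measurable with respect to the trivial $\sigma$-field $\mathcal T$. Thus $y$ is constant, which completes the proof of Theorem 3. $\square$

## 5 Discussion

We have examined how far the existence theorem of nonlinear ICA extends to stationary signals with conditional densities. For Markov signals it extends in full, and the separating function needs no more memory than the signal has. With infinite memory, a decomposition into the remote past and independent noise exists exactly when two copies of the signal can be kept together by an admissible coupling. Without such a condition, there may be no causal decomposition into independent processes at all.

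These results complement the uniqueness theorems that use temporal dependence, such as (Hyvärinen and Morioka, 2017), where the mixing is instantaneous. Once the separating function has memory $p$, every Markov signal of order $p$ with densities has independent components. Finding them is then no evidence that the signal was produced by separate sources.

Two questions are left open. First, our functions are only measurable and are obtained by a category argument, so we do not know when they can be chosen continuous or smooth. Second, Theorem 2 characterizes the solutions of Wold type, including all white ones. We have no criterion for the existence of solutions whose components have arbitrary temporal structure.
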